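# The RLT Formulation of Multivariate CVaR Cut Generation Can Require Stretched-Exponential Branch-and-Bound Trees on Sampled Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In this paper, we study the cut generation problem for *multivariate conditional value-at-risk (CVaR)* constraints with $n$ equally likely scenarios. Liu, Küçükyavuz and Noyan solve it with a formulation based on the reformulation-linearization technique (RLT), enhanced by variable fixing, bounding and ordering inequalities. We determine how far this approach can go with branching on variables. We fix the number of criteria $d$ and the confidence level, and sample the scenarios from bounded distributions. Suppose that the limiting problem has a unique optimal weight vector in the unit simplex, with $s\ge2$ positive components. Under mild density assumptions, with high probability every branch-and-bound tree has $\exp(\Omega(n^{1-2/(d+s)}))$ nodes, although the problem is polynomially solvable. The exponent is optimal up to a constant factor if $s=d$. For $s<d$, it is optimal up to logarithmic factors under quadratic growth and a stronger density assumption. If instead the optimum is a sharp minimum at a vertex, a bounded number of nodes suffices. For $d\ge3$ and each fixed $r$, we also construct distributions for which $\exp(\Theta(n^{1-1/d}))$ nodes are needed even with all valid inequalities on $r$ scenarios. In contrast, adding $2n$ known big-M constraints bounds the tree size by $O(n^{d+1})$.

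*Keywords:* stochastic programming; multicriteria optimization; conditional value-at-risk; cut generation; RLT technique; branch-and-bound; lower bounds

## 1. Introduction

Decisions under uncertainty are often judged by several criteria whose relative importance is not agreed upon. One way to proceed is to require that a decision be no riskier than a benchmark under every admissible weighting of the criteria. This requirement consists of infinitely many constraints, which are enforced by delayed cut generation. The success of such a method depends on the *cut generation problem*, which searches for a weight vector with a violated constraint.

We begin with the literature on this problem. Noyan and Rudolf (2013) introduce multivariate CVaR constraints and formulate their cut generation problem as a mixed-integer program (MIP). Küçükyavuz and Noyan (2016) give a stronger MIP based on a representation of value-at-risk (VaR), together with variable fixing, bounding and ordering inequalities. Liu et al. (2017) focus on equally likely scenarios, as produced by Monte Carlo sampling. They use the RLT of Sherali and Adams (1994) to obtain a formulation, called (MIP–Special), whose relaxation describes the convex hull of the bilinear part of the problem when the weights form a simplex. They also derive valid inequalities linking this part to the benchmark.

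Their computational results show a striking contrast (Liu et al., 2017, Table 3). For one weight set, the enhanced (MIP–Special) solves instances with 5000 scenarios in a few dozen nodes or fewer. For the unit simplex and 2000 scenarios, it reaches the time limit after more than two million nodes, while both VaR-based formulations finish. This raises the question of whether better branching rules or further inequalities of the same types can remove the difficulty. To the best of our knowledge, no bounds on the tree size of these formulations have been published.

In a related line of work, Jeroslow (1974) and Chvátal (1980) prove exponential lower bounds for branching on variables, the latter on random knapsack instances. Dadush and Tiwari (2020) and Dey et al. (2023b) treat general disjunctions. Closest to our study, Dey and Shah (2022) construct lot-sizing instances with exponential trees, although lot-sizing is polynomially solvable. We borrow their device of averaging two integer solutions that reach the same leaf. On the positive side, Dey et al. (2023a) show that random binary programs with a fixed number of constraints have polynomial trees with good probability. One might expect the same of sampled cut generation problems with a fixed number of criteria. We show that this is false for the RLT formulation.

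**1.1 Our contributions.** We fix $d\ge 2$ and the confidence level, sample $n$ bounded scenarios, and allow an absolute optimality tolerance $\varepsilon\ge0$. We assume that the limiting problem has a unique optimal weight vector in the unit simplex, and denote the number of its positive components by $s$. We also assume that the outcome vector has a bounded density, which is bounded away from zero near one point of the optimal VaR hyperplane. Define, with $1/0=\infty$,

$$\Phi_s(n,\varepsilon)=\min\left\{\varepsilon^{-(d+s-2)/2},\ n^{1-2/(d+s)}\right\}.$$

The following statements concern branching on variables and hold with probability tending to one.

- If $s\ge2$ and $\varepsilon$ is small enough, every tree has $\exp(\Omega(\Phi_s))$ leaves. This holds even if each node uses the exact convex hull of the bilinear part together with the ordering inequalities (Theorem 3.1).
- A tree with $\exp(O(\Phi_d))$ leaves exists for $\varepsilon\le1$, so the lower bound is tight for $s=d$. If the optimum is a sharp minimum at a vertex, $O(1)$ leaves suffice (Theorem 4.1).
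- For $2\le s<d$ and $\varepsilon=0$, the exponent is tight up to logarithmic factors, provided that the limiting objective grows quadratically and the density is bounded away from zero on the unit cube (Theorem 4.2). With four criteria, the powers of $n$ are $2/3$, $5/7$ and $3/4$ for $s=2,3,4$.
- For $d\ge3$ and each fixed $r$, there are distributions for which exact solution needs $\exp(\Theta(n^{1-1/d}))$ leaves even with all valid inequalities on $r$ scenarios (Theorem 5.1). The case $r=1$ covers the linking inequalities of Liu et al. (2017).

Finally, a short counting argument shows that $2n$ big-M constraints from the VaR representation reduce the tree size to $O(n^{d+1})$ under any branching rule (Proposition 5.1). These results give a possible explanation of the contrast described above, although we do not claim that the data in those experiments satisfy our assumptions.

**1.2 Outline.** Section 2 presents the formulation and the sampling model. Sections 3 and 4 give the lower and upper bounds. Section 5 examines two ways of strengthening the formulation, and Section 6 concludes.

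## 2. Cut Generation Model

Let $[n]=\{1,\dots,n\}$ and $[x]_+=\max(x,0)$. We write $\mathbf e$ for the vector of ones and $\mathbf e_j$ for the $j$th unit vector. The relation $\mathbf x<\mathbf x'$ means strict inequality in every component. The weight set is the unit simplex $C=\{\mathbf c\in\mathbb R^d_+:\mathbf e^\top\mathbf c=1\}$. We fix a rational $\alpha\in(0,1)$ and consider only those $n$ for which $k=\alpha n$ is an integer.

The data are outcomes $\mathbf x_1,\dots,\mathbf x_n\in[0,1]^d$ and benchmark outcomes $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^d$. Larger values are preferred. The empirical CVaR $g_n^X(\mathbf c)$ is thus the average of the $k$ smallest values $\mathbf c^\top\mathbf x_i$, and $g_n^Y$ is defined likewise. The cut generation problem is

$$f_n^*=\min_{\mathbf c\in C}f_n(\mathbf c),\qquad f_n=g_n^X-g_n^Y.$$

### 2.1 Formulation and Node Relaxations

For the unit simplex, (MIP–Special) reads

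$$\min\quad \frac1k\sum_{i\in[n]}\boldsymbol\gamma_i^\top\mathbf x_i-\eta+\frac1k\sum_{l\in[n]}w_l\tag{1a}$$

$$\text{s.t.}\quad \mathbf 0\le\boldsymbol\gamma_i\le\mathbf c,\quad \mathbf e^\top\boldsymbol\gamma_i=\beta_i,\qquad\forall i\in[n]\tag{1b}$$

$$\sum_{i\in[n]}\boldsymbol\gamma_i=k\mathbf c,\quad \mathbf c\in C,\quad\boldsymbol\beta\in\{0,1\}^n,\tag{1c}$$

$$w_l\ge\eta-\mathbf c^\top\mathbf y_l,\quad w_l\ge0,\qquad\forall l\in[n].\tag{1d}$$

We call the first sum in (1a) the *outcome term* and the remainder the *benchmark term*. For fixed $\mathbf c$, the minimum of the benchmark term is $-g_n^Y(\mathbf c)$ (Rockafellar and Uryasev, 2000). The *ordering inequalities* are

$$\beta_i\ge\beta_{i'}\qquad\text{whenever }\mathbf x_i<\mathbf x_{i'}.\tag{2}$$

A set $I\subseteq[n]$ is a *tail set* if $|I|=k$ and its indicator vector satisfies (2). The integer solutions of (1b), (1c) and (2) correspond to the pairs $(\mathbf c,I)$ with $\mathbf c\in C$ and $I$ a tail set, through $\boldsymbol\gamma_i=\beta_i\mathbf c$.

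A *tree* is a binary tree in which each internal node branches into $\beta_i=0$ and $\beta_i=1$, for an index $i$ not used earlier on its path. We consider two relaxations at a node.

- **(LP)** is the linear relaxation of (1)–(2) with the branching decisions of the node.
- **(Hull)** requires (1d), and requires $(\boldsymbol\gamma,\mathbf c,\boldsymbol\beta)$ to lie in the convex hull of the solutions $(\mathbf c,I)$ that obey the branching decisions. It also restricts the outcome term to $[\min_Cg_n^X,\max_Cg_n^X]$.

Thus (Hull) contains every inequality in $(\boldsymbol\gamma,\mathbf c,\boldsymbol\beta)$ that is valid at the node. This includes RLT products of any degree in these variables, and the fixing of variables by counting dominated scenarios. It also contains the tightest constant bounds on the CVaR of the outcome.

**DEFINITION 2.1.** *A tree is an $\varepsilon$-certificate if the relaxation at each leaf is infeasible or has value at least $f_n^*-\varepsilon$. The smallest number of leaves of an $\varepsilon$-certificate is denoted by $T_\varepsilon$ for (LP) and by $T^H_\varepsilon$ for (Hull).*

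Clearly $T^H_\varepsilon\le T_\varepsilon$. Any branch-and-bound run that stops with absolute gap at most $\varepsilon$ yields an $\varepsilon$-certificate. Our lower bounds are therefore independent of the branching rule, the node selection rule and the primal heuristics.

**REMARK 2.1.** Suppose the weight set is another $(d-1)$-simplex, whose vertices are the columns of a matrix $D$, and the RLT is applied to its facets. The substitution $\mathbf c=D\mathbf c'$, $\mathbf x_i'=D^\top\mathbf x_i$, $\mathbf y'_l=D^\top\mathbf y_l$ reduces this case to ours, with the assumptions below applied to the transformed data. All the weight sets tested by Liu et al. (2017) are simplices.

### 2.2 Sampled Instances

For random vectors $\mathbf X$ and $\mathbf Y$, let $g^X(\mathbf c)=\mathrm{CVaR}_\alpha(\mathbf c^\top\mathbf X)$, $g^Y(\mathbf c)=\mathrm{CVaR}_\alpha(\mathbf c^\top\mathbf Y)$ and $f=g^X-g^Y$. We use the following assumptions.

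- **(A1)** The $\mathbf x_i$ are independent copies of $\mathbf X$, which takes values in $[0,1]^d$ and has a bounded density $p$. The $\mathbf y_l$ are independent copies of a bounded vector $\mathbf Y$. The two samples may depend on each other.
- **(A2)** The function $f$ has a unique minimizer $\mathbf c^*$ on $C$, with exactly $s$ positive components.
- **(A3)** We have $p\ge p_0>0$ on an open ball $B$ that meets the hyperplane $\mathbf c^{*\top}\mathbf x=t^*$, where $t^*=\mathrm{VaR}_\alpha(\mathbf c^{*\top}\mathbf X)$.

If $f(\mathbf c)-f(\mathbf c^*)\ge\kappa\|\mathbf c-\mathbf c^*\|_1^2$ on $C$ for some $\kappa>0$, we say that $f$ has *quadratic growth*. If the same holds without the square, the minimum is *sharp*.

Constants may depend on $d$, $\alpha$ and the distributions. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. The tolerance $\varepsilon$ may depend on $n$. We ignore events of probability zero, such as an outcome lying on a grid hyperplane.

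Let $\Delta_n$ be the largest difference, in either sample, between the empirical and the true probability of an intersection of two open or closed half-spaces. These sets have finite Vapnik–Chervonenkis dimension, so $\Delta_n=O_P(n^{-1/2})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).

**PROPOSITION 2.1.** *Under (A1), the function $f_n-f$ is Lipschitz on $\mathbb R^d$ with constant $O(\Delta_n)$. If (A2) also holds, then $f_n(\mathbf c^*)-f_n^*=o_P(n^{-1/2})$. Under quadratic growth, this difference is $O_P(1/n)$.*

PROOF. The value $g^X(\mathbf c)$ is the minimum of $\alpha^{-1}\mathbf c^\top\mathbb E[\mathbf X\phi(\mathbf X)]$ over functions $0\le\phi\le1$ with mean $\alpha$. The minimum is attained by a function $\phi$ that equals one where $\mathbf c^\top\mathbf x$ is below a threshold, zero above it, and a constant at it. The vector $\alpha^{-1}\mathbb E[\mathbf X\phi(\mathbf X)]$ is a supergradient of the concave function $g^X$.

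Let $\phi_n$ be the corresponding function for the sample. Since $\phi$ and $\phi_n$ are pointwise ordered, integration with respect to the law of $\mathbf X$ gives

$$\mathbb E|\phi_n-\phi|=|\mathbb E\phi_n-\alpha|\le\Delta_n.$$

Integrating over the level sets of $x_j$ shows that the empirical and true means of $x_j\phi_n$ differ by $O(\Delta_n)$. Hence $g^X$ and $g^X_n$ have supergradients within $O(\Delta_n)$ of each other at every point. The same holds for $\mathbf Y$, and integration along segments proves the first claim.

Since $f_n(\mathbf 0)=f(\mathbf 0)$, it follows that $f_n\to f$ uniformly on $C$ in probability. By (A2), minimizers $\hat{\mathbf c}$ of $f_n$ converge to $\mathbf c^*$ in probability. Both remaining claims now follow from

$$f_n(\mathbf c^*)-f_n(\hat{\mathbf c})\le O(\Delta_n)\|\hat{\mathbf c}-\mathbf c^*\|_1-\big(f(\hat{\mathbf c})-f(\mathbf c^*)\big).\qquad\square$$

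## 3. Lower Bound on the Tree Size

Fixing a variable $\beta_i$ in (1) places no restriction on $\mathbf c$. A relaxation can therefore pair two similar tail sets with two distant weight vectors. If the sets differ in a suitable fraction $h$ of the scenarios, this pairing lowers the objective by an amount of order $h$. We construct many such tail sets whose own suboptimality is only a small multiple of $h$.

**THEOREM 3.1.** *Suppose that (A1)–(A3) hold with $s\ge2$. There are constants $\kappa,\varepsilon_0>0$ such that, for $0\le\varepsilon\le\varepsilon_0$, w.h.p.*

$$\log T_\varepsilon\ \ge\ \log T^H_\varepsilon\ \ge\ \kappa\,\Phi_s(n,\varepsilon).$$

PROOF. Assume that $c_1^*,c_2^*>0$, and let $\mathbf v=\min(c_1^*,c_2^*)(\mathbf e_1-\mathbf e_2)$. Then $\mathbf c^*\pm\mathbf v\in C$, and $\mathbf v^\top\mathbf x$ is not constant on the hyperplane in (A3). We can therefore choose $\rho,\omega>0$ and two cubes $B^+,B^-\subset B$ of $\ell_\infty$-radius $\rho$, centered on this hyperplane, such that

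$$\mathbf v^\top(\mathbf x^+-\mathbf x^-)\le-\omega\qquad\text{for all }\mathbf x^+\in B^+,\ \mathbf x^-\in B^-.\tag{3}$$

Set

$$h=K\max\{\varepsilon,n^{-2/(d+s)}\},\qquad\theta=\tau\sqrt h,\qquad\mathbf a=\mathbf c^*+\theta\mathbf e,\qquad A=\prod_{j\in[d]}a_j.$$

We choose first $\tau\in(0,1]$ small, then $K\ge1$ large, and then $\varepsilon_0$ small. For large $n$, the last choice makes $\theta$ and $h/\theta$ as small as we need. The constants hidden in $\Omega(\cdot)$ and $O(\cdot)$ below do not depend on $\tau$ or $K$. Note that $h\ge n^{-1/2}$, because $d+s\ge4$.

*Step 1: Disjoint regions along a hyperplane.* Let $t$ be the $(k+1)$st smallest value of $\mathbf a^\top\mathbf x_i$, and let $I_0=\{i:\mathbf a^\top\mathbf x_i<t\}$. On the unit cube,

$$0\le\mathbf a^\top\mathbf x-\mathbf c^{*\top}\mathbf x\le d\theta.\tag{4}$$

By (A3), $t^*$ is the unique $\alpha$-quantile of $\mathbf c^{*\top}\mathbf X$. Hence $|t-t^*|\le d\theta+o_P(1)$.

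Introduce the coordinates $\xi_1=(a_1x_1-t)/h$ and $\xi_j=a_jx_j/h$ for $j\ge2$. They preserve the componentwise order, and $\mathbf e^\top\boldsymbol\xi=(\mathbf a^\top\mathbf x-t)/h$. For each $\boldsymbol\lambda\in(2d\mathbb Z)^d$ with $\mathbf e^\top\boldsymbol\lambda=0$, define

$$R^+_{\boldsymbol\lambda}=\{\mathbf e^\top\boldsymbol\xi\ge0,\ \boldsymbol\xi<\boldsymbol\lambda+\mathbf e\},\qquad R^-_{\boldsymbol\lambda}=\{\mathbf e^\top\boldsymbol\xi<0,\ \boldsymbol\xi>\boldsymbol\lambda-\mathbf e\}.$$

In both regions, $\|\boldsymbol\xi-\boldsymbol\lambda\|_\infty<d$ and $|\mathbf a^\top\mathbf x-t|<dh$. All the regions are therefore disjoint. Each contains an open unit cube in the new coordinates, so its volume in the original coordinates is at least $h^d/A$.

For $j\ge2$, there are $\Omega(a_j/h)$ choices of $\lambda_j$ whose original coordinate lies within $c_1^*\rho/8$ of that of the center of $B^+$. These choices determine $\lambda_1$. By the equation $\mathbf a^\top\mathbf x=t$, w.h.p. all the resulting points lie within $\rho/2$ of the center. Their regions lie in $B^+$, since $dh/\theta\le\rho/2$. The same argument applies to $B^-$.

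We thus obtain $M=\Omega(Ah^{1-d})$ regions $R^+_{\boldsymbol\lambda}\subset B^+$ and $M$ regions $R^-_{\boldsymbol\lambda}\subset B^-$. Here $M$ is deterministic and the regions depend only on $t$. No lattice point serves both families, because $B^+$ and $B^-$ are disjoint.

*Step 2: Many regions are well populated.* Condition on $t$, on $I_0$, and on the index attaining $t$. The other outcomes are then independent, with the law of $\mathbf X$ conditioned on their side of the hyperplane. The number of them in a selected region is binomial, with mean at least

$$\mu=\min(k,n-k-1)\,p_0h^d/A.$$

Since $A\le2^sh^{(d-s)/2}$, we have $\mu=\Omega(nh^{(d+s)/2})=\Omega(K)$. We take $K$ large enough that $\mu\ge8$.

Call a region *deficient* if it receives fewer than $\mu/2$ of these outcomes. By Chebyshev's inequality, this has probability at most $4/\mu\le1/2$. Within each family these events are nonpositively correlated, since multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). The number of deficient regions in a family thus has mean at most $M/2$ and variance at most $4M/\mu$. It reaches $3M/4$ with probability at most $64/(M\mu)=O(1/(nh))$, which tends to zero.

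Hence, w.h.p., each family has $N=\lceil M/4\rceil$ regions with at least $b=\lceil\mu/2\rceil$ scenarios each. Moreover,

$$Nb/k\ge\kappa_1h\tag{5}$$

for a constant $\kappa_1>0$ independent of $\tau$ and $K$.

*Step 3: A family of tail sets.* For $q\in[N]$, let $J_q^+$ consist of the $b$ scenarios with the smallest values of $\mathbf a^\top\mathbf x_i$ in the $q$th of these regions in $B^+$. Let $J_q^-$ consist of the $b$ scenarios with the largest values in the $q$th region in $B^-$. For $\mathbf u\in\{0,1\}^N$, obtain $I(\mathbf u)$ from $I_0$ by replacing $J_q^-$ with $J_q^+$ whenever $u_q=1$.

We claim that $I(\mathbf u)$ is a tail set. It has $k$ elements. Suppose that $\mathbf x_i<\mathbf x_{i'}$, $i'\in I(\mathbf u)$ and $i\notin I(\mathbf u)$. Each possible case gives a contradiction.

- If $i'\in I_0$, then $i\in I_0$, so $i\in J_q^-$ for some $q$ with $u_q=1$. Scenario $i'$ lies in the same region and has a larger value, so it was also removed.
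- If $i,i'\notin I_0$, then $i'\in J_q^+$ for some $q$ with $u_q=1$. Scenario $i$ lies in the same region and has a smaller value, so it was also added.
- If $i\in I_0$ and $i'\notin I_0$, then $\mathbf x_i\in R^-_{\boldsymbol\lambda}$ and $\mathbf x_{i'}\in R^+_{\boldsymbol\lambda'}$ for two selected regions. Thus $\boldsymbol\lambda-\mathbf e<\boldsymbol\lambda'+\mathbf e$, and the lattice spacing gives $\boldsymbol\lambda\le\boldsymbol\lambda'$. Both vectors sum to zero, so they are equal, which Step 1 excludes.

*Step 4: These tail sets are nearly optimal for $\mathbf c^*$.* By (4) and $h\le\theta$, the set $I(\mathbf u)$ contains every $i$ with $\mathbf c^{*\top}\mathbf x_i<t-2d\theta$, and no $i$ with $\mathbf c^{*\top}\mathbf x_i>t+2d\theta$. Since $|I(\mathbf u)|=k$, the set of the $k$ smallest values of $\mathbf c^{*\top}\mathbf x_i$ has the same two properties. The two sets therefore differ only within a slab of width $4d\theta$.

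This slab contains $O(n(\theta+\Delta_n))$ scenarios. As $\theta\ge\tau n^{-1/4}$, this number is $O(n\theta)$ w.h.p. Writing $\bar{\mathbf x}(\mathbf u)=k^{-1}\sum_{i\in I(\mathbf u)}\mathbf x_i$, we obtain

$$\mathbf c^{*\top}\bar{\mathbf x}(\mathbf u)\le g_n^X(\mathbf c^*)+K_1\tau^2h\qquad\text{for all }\mathbf u,\tag{6}$$

where $K_1$ is independent of $\tau$ and $K$.

*Step 5: A small tree has a weak leaf.* Consider a tree with fewer than $2^{N/2}$ leaves. On the family $I(\mathbf u)$, each $\beta_i$ is constant or equals $u_q$ or $1-u_q$ for some $q$. The leaves therefore partition $\{0,1\}^N$ into subcubes, one of which has more than $N/2$ free coordinates. Let $\mathbf u^0$ and $\mathbf u^1$ be its points with all free coordinates equal to zero and one, respectively.

Take the midpoint of the solutions $(\mathbf c^*-\mathbf v,I(\mathbf u^0))$ and $(\mathbf c^*+\mathbf v,I(\mathbf u^1))$. Its weight vector is $\mathbf c^*$. By (3), (5) and (6), its outcome term is

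$$\tfrac12\mathbf c^{*\top}\big(\bar{\mathbf x}(\mathbf u^0)+\bar{\mathbf x}(\mathbf u^1)\big)+\tfrac12\mathbf v^\top\big(\bar{\mathbf x}(\mathbf u^1)-\bar{\mathbf x}(\mathbf u^0)\big)\le g_n^X(\mathbf c^*)+K_1\tau^2h-\tfrac14\kappa_1\omega h.$$

Choose $\tau$ with $K_1\tau^2\le\kappa_1\omega/8$. The outcome term is then below $\max_Cg_n^X$. It is at least $\min_Cg_n^X$, because this holds for both solutions. With $(\eta,\mathbf w)$ optimal for $\mathbf c^*$, the midpoint is thus feasible for (Hull) at this leaf.

By Proposition 2.1 and $h\ge n^{-1/2}$, its objective value is w.h.p. at most

$$f_n(\mathbf c^*)-\kappa_1\omega h/8\le f_n^*-\kappa_1\omega h/16.$$

For $K>16/(\kappa_1\omega)$, this is less than $f_n^*-\varepsilon$. None of the high-probability events depends on the tree, so $T_\varepsilon^H\ge2^{N/2}$. Finally, $A=\Omega(\theta^{d-s})$ gives $N=\Omega(\tau^{d-s}h^{1-(d+s)/2})$, which is a constant multiple of $\Phi_s(n,\varepsilon)$. $\square$

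## 4. Upper Bounds on the Tree Size

In this section, we use only the weaker relaxation (LP). At a node, a scenario is *settled to one* if it has been branched to one or lies below a scenario that has. It is *settled to zero* if it has been branched to zero or lies above a scenario that has. Let $F$ be the set of unsettled scenarios. We branch only on members of $F$, so no scenario is ever settled both ways.

**PROPOSITION 4.1.** *Every feasible point of (LP) at a node has objective value at least*

$$f_n(\mathbf c)+E(\mathbf c,\boldsymbol\beta)-\Big(1-\max_jc_j\Big)\frac{|F|}k,\tag{7}$$

*where $E(\mathbf c,\boldsymbol\beta)=k^{-1}\sum_i\beta_i\mathbf c^\top\mathbf x_i-g_n^X(\mathbf c)\ge0$.*

PROOF. The constraints give $\boldsymbol\beta\in[0,1]^n$ and $\sum_i\beta_i=k$, so $E\ge0$. For a settled scenario, (2) makes $\beta_i$ integral, and hence $\boldsymbol\gamma_i=\beta_i\mathbf c$.

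Now let $i\in F$, and suppose that $c_1$ is the largest weight. The entries of $\boldsymbol\gamma_i-\beta_i\mathbf c$ sum to zero, and both $\gamma_{ij}$ and $\beta_ic_j$ lie in $[0,c_j]$. Therefore

$$|(\boldsymbol\gamma_i-\beta_i\mathbf c)^\top\mathbf x_i|=\Big|\sum_{j\ge2}(\gamma_{ij}-\beta_ic_j)(x_{ij}-x_{i1})\Big|\le1-c_1.$$

It remains to sum over $i$ and add the benchmark term, which is at least $-g_n^Y(\mathbf c)$. $\square$

The next proof uses the grid argument behind entropy bounds for lower sets (Dudley, 1999) and width bounds for random orders (see Brightwell, 1992). Divide a box into $q^d$ equal cells, indexed by $[q]^d$. A *diagonal* is a maximal collection of cells whose indices differ by multiples of $\mathbf e$. There are at most $dq^{d-1}$ diagonals, and outcomes in different cells of a diagonal are comparable.

**THEOREM 4.1.** *Suppose that (A1) holds.*

*(i) For $0\le\varepsilon\le1$, w.h.p. $\log T_\varepsilon=O(\Phi_d(n,\varepsilon))$.*

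*(ii) If $f$ has a sharp minimum at a vertex of $C$, then w.h.p. $T_0=O(1)$.*

PROOF. Divide the unit cube into $q^d$ cells, where $q\le n^{1/d}$. Each of the $q^{d-2}$ parallel two-dimensional slices of a downward closed set of cells is a staircase. There are at most $4^q$ staircases, so there are at most $4^{q^{d-1}}$ downward closed sets. The *boundary* of such a set consists of its highest cell on each diagonal. We define boundaries of upward closed sets symmetrically.

A boundary has volume at most $d/q$. By the Chernoff bound, it contains more than $6d\|p\|_\infty n/q$ scenarios with probability at most $2^{-12n/q}$. Since $n/q\ge\max(q^{d-1},\sqrt n)$, a union bound shows that w.h.p. every boundary contains $O(n/q)$ scenarios.

Select one representative from each nonempty cell, and branch on unsettled representatives until none remains. At a leaf, let $D_1$ be the downward closure of the cells whose representatives are settled to one. Let $D_0$ be the upward closure of the cells whose representatives are settled to zero. All scenarios in nonboundary cells of $D_1$ are settled to one, and all those in nonboundary cells of $D_0$ are settled to zero.

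A leaf is therefore determined by $D_1$ and the values of the representatives on its boundary. This gives at most $(4\cdot2^d)^{q^{d-1}}$ leaves. Every nonempty cell lies in $D_0\cup D_1$, so $F$ lies in the two boundaries. Hence $|F|/k\le K_2/q$ for a constant $K_2$.

For (i), take $q=\min\{\lceil K_2/\varepsilon\rceil,\lfloor n^{1/d}\rfloor\}$. If the first term attains the minimum, the tree is an $\varepsilon$-certificate by (7). Otherwise, continue branching on the $O(n/q)=O(q^{d-1})$ unsettled scenarios until $F$ is empty. In either case, there are $\exp(O(q^{d-1}))$ leaves.

For (ii), let the vertex be $\mathbf e_1$. By sharpness and Proposition 2.1, w.h.p. $f_n(\mathbf c)\ge f_n(\mathbf e_1)+\kappa(1-c_1)$ on $C$ for a constant $\kappa>0$. With $q=\lceil K_2/\kappa\rceil$, the bound (7) is at least $f_n(\mathbf e_1)$ at every leaf. $\square$

Under (A1)–(A3) with $s=d$, Theorems 3.1 and 4.1 give, for small $\varepsilon$ and w.h.p.,

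$$\log T_\varepsilon=\Theta\big(\min\{\varepsilon^{-(d-1)},\,n^{1-1/d}\}\big).$$

The same estimate holds for $\log T^H_\varepsilon$. In this case, passing from (LP) to (Hull) changes the exponent by at most a constant factor. The next result shows that the dependence on $s$ in Theorem 3.1 is also correct.

**THEOREM 4.2.** *Suppose that (A1) and (A2) hold with $s\ge2$, that $f$ has quadratic growth, and that $p$ is bounded away from zero on $[0,1]^d$. Then w.h.p.*

$$\log T_0\le n^{1-2/(d+s)}(\log n)^{O(1)}.$$

*This bound is achieved by always branching on the unsettled scenario of smallest index and pruning nodes whose bound is at least $f_n^*$.*

The proof is given in Appendix A.

**REMARK 4.1.** These assumptions can be met for any prescribed $\mathbf c^*$ with $s\ge2$. Let $\mathbf X$ be uniform on the cube, $\mathbf b=\mathbb E[\mathbf X\mid\mathbf c^{*\top}\mathbf X\le t^*]$ and $\mathbf Y=2\mathbf X-\mathbf b$. Then

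$$f(\mathbf c)=\mathbf c^\top\mathbf b-g^X(\mathbf c)=\frac1\alpha\int_D\big|\mathbf c^\top\mathbf x-\mathrm{VaR}_\alpha(\mathbf c^\top\mathbf X)\big|\,d\mathbf x,$$

where $D$ is the symmetric difference, within the cube, of the lower $\alpha$-tails for $\mathbf c$ and $\mathbf c^*$. The set $D$ contains a wedge of volume $\Omega(\|\mathbf c-\mathbf c^*\|_1)$. Slabs of width $w$ have volume $O(w)$, so the integral is $\Omega(\mathrm{vol}(D)^2)$. This is quadratic growth.

## 5. Strengthened Formulations

### 5.1 Valid Inequalities Involving the Benchmark

The relaxation (Hull) links the two terms of the objective only through $\mathbf c$. Liu et al. (2017, Proposition 3.1) also prove the validity of

$$\mathbf c^\top\mathbf y_l-\boldsymbol\gamma_i^\top(\mathbf y_l-\mathbf y_{l'})\ge\eta-w_l-w_{l'},\qquad i,l,l'\in[n],\ l\ne l'.\tag{8}$$

These inequalities can cut off the midpoint used in Theorem 3.1. We next show that neither they nor their extensions to several scenarios remove the difficulty in general.

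An *$r$-scenario inequality* is a linear inequality that holds for all integer solutions of (1)–(2) at a node and involves $(\boldsymbol\gamma_i,\beta_i)$ for at most $r$ indices $i$. It may involve all of $\mathbf c$, $\eta$ and $\mathbf w$. Thus (8) is a one-scenario inequality. Let $T^{H,r}_0$ be the smallest number of leaves of a $0$-certificate when all $r$-scenario inequalities are added to (Hull) at every node.

**THEOREM 5.1.** *For every $d\ge3$, rational $\alpha\in(0,1)$ and fixed $r\ge1$, there are $\mathbf X$ and $\mathbf Y$ satisfying (A1)–(A3), with $\mathbf c^*=\mathbf e/d$, such that w.h.p.*

$$\log T^{H,r}_0=\Theta(n^{1-1/d}).$$

PROOF. The upper bound follows from Theorem 4.1. For the lower bound, we spread the outcomes along two axes and the benchmark along the two diagonals. This configuration is familiar from the Bell inequality of Clauser et al. (1969).

*Step 1: The distributions.* Let $\mathbf v_1,\mathbf v_2$ be orthonormal vectors in $\mathbf e^\perp$. Let $Z$, $\mathbf U$, $\mathbf V$ and $\boldsymbol\xi$ be independent and uniform on $[0,1]$, on $\{\pm\mathbf v_1,\pm\mathbf v_2\}$, on $\{(\pm\mathbf v_1\pm\mathbf v_2)/\sqrt2\}$, and on the unit ball of $\mathbf e^\perp$, respectively. With $\rho=\min(\alpha,1-\alpha)/4$ and a small $\zeta\in(0,1/2)$, set

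$$\mathbf X=Z\mathbf e+\rho(\mathbf U+\zeta\boldsymbol\xi),\qquad\mathbf Y=Z\mathbf e+\rho(\mathbf V+2\zeta\boldsymbol\xi).$$

The map $\mathbf x\mapsto(\mathbf x+\mathbf e)/3$ moves both vectors into the unit cube without changing $T_0^{H,r}$. We work with the unscaled vectors.

Let $W$ be independent of $Z$, with mean zero and $|W|\le\min(\alpha,1-\alpha)$. Then $\mathbb P(Z+W\le\alpha)=\alpha$ and $\mathbb E[\alpha-Z-W]_+=(\alpha^2+\operatorname{Var}W)/2$. Hence $\mathrm{CVaR}_\alpha(Z+W)=\alpha/2-\operatorname{Var}(W)/(2\alpha)$. Since $\mathbf U$ and $\mathbf V$ have the same covariance matrix,

$$f(\mathbf c)=\frac{3\rho^2\zeta^2}{2\alpha}\operatorname{Var}(\mathbf c^\top\boldsymbol\xi)\qquad\text{on }C.$$

This is a positive multiple of $\|\mathbf c-\mathbf e/d\|_2^2$. Thus (A1)–(A3) and quadratic growth hold.

Set $h=\tau n^{-1/d}$, where $\tau>0$ is chosen after $\zeta$. As $d\ge3$, we have $n^{-1/2}=o(h)$. The constants in terms of the form $O(\zeta\,\cdot)$ below do not depend on $\zeta$ or $\tau$.

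*Step 2: A family of tail sets.* Let $Z_i=\mathbf c^{*\top}\mathbf x_i$. Let $t$ lie midway between the $k$th and $(k+1)$st smallest $Z_i$, and let $I_0=\{i:Z_i<t\}$. Call a scenario *isolated* if it lies in the slab $|Z_i-t|\le h$ and is incomparable with every other scenario there.

W.h.p., this slab lies within the fixed slab $|Z-\alpha|\le2h$. Comparable outcomes in the fixed slab are within $\ell_\infty$-distance $4dh$ of each other. The number of pairs in it that are this close has mean $O(n^2h^{d+1})=O(\tau^dnh)$. Its variance is $O(n^2h^{d+1}+n^3h^{2d+1})=O(nh)$. The constants here depend on $\zeta$. For small $\tau$, Chebyshev's inequality shows that w.h.p. at most $\zeta nh/8$ scenarios in the first slab are not isolated.

Divide the scenarios into eight classes by the value of $\mathbf U$ and the sign of $Z_i-t$. Uniformly in $y\in[0,h]$, each class has $ny/4+O_P(\sqrt n)$ members with $|Z_i-t|\le y$. Thus, w.h.p., each class has at least $N=\lfloor(1-\zeta)nh/4\rfloor$ isolated members. In increasing order of distance from $t$, the $q$th of them has $|Z_i-t|=hq/N+O(\zeta h)$, for $q\in[N]$.

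For $\mathbf v\in\{\pm\mathbf v_1,\pm\mathbf v_2\}$ and $q\in[N]$, define the *exchange* $(\mathbf v,q)$ as follows. It removes the $q$th isolated scenario below $t$ with $\mathbf U=\mathbf v$, and adds the $q$th isolated scenario above $t$ with $\mathbf U=-\mathbf v$.

Applying any subset of these $4N$ exchanges to $I_0$ gives a tail set. Indeed, a pair violating (2) would lie in the slab. Being comparable, neither member would be isolated, so the pair would already violate (2) for $I_0$.

Consider a tree with fewer than $2^{\zeta N}$ leaves. As in Step 5 of Theorem 3.1, some leaf prescribes the status of fewer than $\zeta N$ exchanges and leaves all others free. We construct a feasible point of low value at this leaf.

*Step 3: The outcome term.* Let $\boldsymbol\sigma$ be uniform on $[-1,1]^2$. Write $\mathbf m(\boldsymbol\sigma)=\sigma_1\mathbf v_1+\sigma_2\mathbf v_2$ and

$$\mathbf c(\boldsymbol\sigma)=\mathbf c^*+(h/\rho)\,\mathbf m(\boldsymbol\sigma),$$

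which belongs to $C$ for large $n$. Define $I(\boldsymbol\sigma)$ by respecting the prescribed exchanges and applying a free exchange $(\mathbf v,q)$ exactly when $\mathbf v^\top\mathbf m(\boldsymbol\sigma)>q/N$. Let $(\boldsymbol\gamma,\mathbf c,\boldsymbol\beta)$ be the mean of the solutions $(\mathbf c(\boldsymbol\sigma),I(\boldsymbol\sigma))$. Then $\mathbf c=\mathbf c^*$.

Without exchanges, the mean outcome term would be $g_n^X(\mathbf c^*)$. The exchange $(\mathbf v,q)$ changes $\sum_{i\in I}\mathbf c(\boldsymbol\sigma)^\top\mathbf x_i$ by

$$2h\big(q/N-\mathbf v^\top\mathbf m(\boldsymbol\sigma)\big)+O(\zeta h).$$

The variable $\mathbf v^\top\mathbf m(\boldsymbol\sigma)$ is uniform on $[-1,1]$, and $\sum_{q\in[N]}\mathbb E[\sigma_1-q/N]_+=N/12+O(1)$. The prescribed exchanges alter the total by $O(\zeta Nh)$. Hence the outcome term equals

$$g_n^X(\mathbf c^*)-\frac{8hN}{12k}+O(\zeta h^2)=g_n^X(\mathbf c^*)-\frac{h^2}{6\alpha}+O(\zeta h^2).\tag{9}$$

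For small $\zeta$, it satisfies the two bounds in (Hull).

*Step 4: The $r$-scenario inequalities.* Let $\Pi$ range over the partitions of $[-1,1]^2$ by at most $r$ axis-parallel lines, and let $\boldsymbol\sigma^\Pi=\mathbb E[\boldsymbol\sigma\mid\Pi]$. Let $\eta$ be the $k$th smallest value of $\mathbf c^{*\top}\mathbf y_l$, and set

$$w_l=\sup_\Pi\ \mathbb E\big[\eta-\mathbf c(\boldsymbol\sigma^\Pi)^\top\mathbf y_l\big]_+.$$

The trivial partition shows that (1d) holds.

Fix at most $r$ scenarios. The membership of each in $I(\boldsymbol\sigma)$ depends on at most one threshold on $\sigma_1$ or $\sigma_2$. These memberships are therefore constant on the cells of some $\Pi$. Consequently, the mean of the solutions $(\mathbf c(\boldsymbol\sigma^\Pi),I(\boldsymbol\sigma))$ agrees with our point in $\mathbf c$, and in $(\boldsymbol\gamma_i,\beta_i)$ for the chosen scenarios.

Complete each of these solutions with $\eta$ and the smallest feasible $\mathbf w$. Adding a constant nonnegative vector makes the mean of $\mathbf w$ agree with ours as well. All the resulting solutions are integer feasible at the leaf. Our point thus satisfies every $r$-scenario inequality.

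*Step 5: The benchmark term.* Let $\ell(\boldsymbol\sigma)=(\sigma_1+\sigma_2)/\sqrt2$, and define

$$\psi(y)=\sup_\Pi\mathbb E[\ell(\boldsymbol\sigma^\Pi)-y]_+,\qquad\psi_0(y)=\mathbb E[\ell(\boldsymbol\sigma)-y]_+.$$

Jensen's inequality gives $\psi\le\psi_0$. Also, $\int(\psi_0(y)-[-y]_+)\,dy=\operatorname{Var}(\ell)/2=1/6$.

For $|y|\le1/2$, the line $\ell=y$ crosses the square in a segment of horizontal extent at least one. Any $\Pi$ cuts this segment into at most $r+1$ pieces. Some rectangle $R$ of $\Pi$ therefore contains a square of side $1/(r+1)$ with a diagonal on this line. The loss in Jensen's inequality on $R$ is

$$\min\big\{\mathbb E([\ell-y]_+\mathbf 1_R),\ \mathbb E([y-\ell]_+\mathbf 1_R)\big\}\ge\kappa_r:=\frac1{24\sqrt2\,(r+1)^3}.$$

Thus $\chi(y)=\psi(y)-[-y]_+$ satisfies $\int\chi\le1/6-\kappa_r$. The function $\chi$ is Lipschitz and vanishes outside $[-\sqrt2,\sqrt2]$.

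Put $z_l=\mathbf c^{*\top}\mathbf y_l-\eta$. If $|z_l|>3h$, then $w_l=[-z_l]_+$. W.h.p. there are $O(nh)$ other indices. For these, the invariance of the family of partitions under sign changes gives

$$w_l=[-z_l]_++h\chi(z_l/h)+O(\zeta h).$$

The values $\mathbf c^{*\top}\mathbf y_l$ are uniform on $[0,1]$, and $\eta\to\alpha$ in probability. Integration by parts gives $n^{-1}\sum_l\chi(z_l/h)=h\int\chi+O(\Delta_n)$, and $\Delta_n=o_P(h)$. Hence, w.h.p., the benchmark term is at most

$$-g_n^Y(\mathbf c^*)+\frac{h^2}\alpha\Big(\frac16-\kappa_r\Big)+O(\zeta h^2).\tag{10}$$

Choose $\zeta$ small in terms of $\kappa_r$. By (9) and (10), the objective value is at most $f_n(\mathbf c^*)-\kappa_rh^2/(2\alpha)$. Proposition 2.1 gives $f_n(\mathbf c^*)-f_n^*=O_P(1/n)=o_P(h^2)$, so this value is w.h.p. below $f_n^*$. Therefore $T_0^{H,r}\ge2^{\zeta N}$, where $N=\Omega(n^{1-1/d})$. $\square$

### 5.2 VaR-based Constraints

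The inequalities of Section 5.1 hold for every pair $(\mathbf c,I)$, including pairs in which $I$ is not the lower tail for $\mathbf c$. The VaR representation of Küçükyavuz and Noyan (2016) excludes such pairs. We need only the following part of it, with one new variable $z\in[0,1]$:

$$\mathbf c^\top\mathbf x_i-(1-\beta_i)\le z\le\mathbf c^\top\mathbf x_i+\beta_i,\qquad\forall i\in[n].\tag{11}$$

Adding (11) preserves the optimal value, since $I$ can index the $k$ smallest values and $z$ can be the largest of them.

**PROPOSITION 5.1.** *Suppose that no $d+1$ outcomes $\mathbf x_i$ lie on a hyperplane, as is almost surely the case under (A1). If (11) is added to (LP), every tree that branches only at feasible nodes has $O(n^{d+1})$ nodes.*

PROOF. Call $\boldsymbol\beta\in\{0,1\}^n$ a *pattern* if it satisfies (11) for some $(\mathbf c,z)\in C\times[0,1]$. The pairs compatible with a pattern form a nonempty polytope in a $d$-dimensional affine space. A vertex of this polytope is determined by $d$ of the $n+d+2$ hyperplanes $\mathbf c^\top\mathbf x_i=z$, $c_j=0$, $z=0$ and $z=1$. The vertex determines the pattern except on at most $d$ tied scenarios. Hence there are at most $2^d\binom{n+d+2}d$ patterns.

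The branching decisions at a feasible node extend to a pattern: take a feasible $(\mathbf c,z)$ and compare each remaining $\mathbf c^\top\mathbf x_i$ with $z$. Each pattern agrees with the nodes of only one path, which has at most $n+1$ nodes. There are therefore $O(n^{d+1})$ feasible nodes, and every other node is a child of one. $\square$

## 6. Conclusions

We have analyzed branch-and-bound for the RLT formulation of multivariate CVaR cut generation on sampled data. Under our assumptions, a sharp vertex optimum needs a bounded number of nodes, while a unique optimum at any nonvertex point needs stretched-exponentially many. Convexifying the bilinear part further does not change this conclusion. For three or more criteria, inequalities on a fixed number of scenarios do not change it in general either. These results support using the RLT constraints together with the VaR-based constraints (11), which keeps the RLT bound and guarantees a polynomial tree for fixed $d$.

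Our lower bounds do not cover branching on general disjunctions, or cuts that link many scenarios to the benchmark variables. The sampling model also treats the decision as fixed before the scenarios are drawn. The dependence created by successive master problems remains to be studied.

## Appendix A. Proof of Theorem 4.2

We write $\tilde O(\cdot)$ to hide powers of $\log n$.

*Step 1: Properties of the sample.* W.h.p., $\Delta_n\le\sqrt{\log n/n}$ and all coordinates of the outcomes lie in $[n^{-2},1-n^{-2}]$. For a sufficiently large constant $K$, the following also hold w.h.p. for all $m\in[n]$.

- **(a)** Every axis-parallel box $Q$ in the cube contains between $m\,\mathrm{vol}(Q)/K-K\log n$ and $K(m\,\mathrm{vol}(Q)+\log n)$ of the first $m$ outcomes.
- **(b)** Let $J_0,J_1\subseteq[m]$ be disjoint, with union $J$. Let $G$ be the set of points lying neither below an outcome in $J_1$ nor above an outcome in $J_0$. If $G$ contains no outcome indexed by $[m]\setminus J$, then it contains at most $K(|J|+1)(n/m)\log n$ outcomes.

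Property (a) follows from Chernoff bounds for the polynomially many boxes with corners in $n^{-1}\mathbb Z^d$. These approximate every box from inside and outside to within volume $2d/n$.

Property (b) is a sample compression argument (see Floyd and Warmuth, 1995). It is trivial if $|J|>m/2$. Otherwise, condition on the outcomes in $J$ and on the number $\nu$ of other outcomes in $G$. By exchangeability, none of these has index in $[m]$ with probability at most $\exp(-\nu m/(2n))$. A union bound over $m$, over $|J|$, and over at most $(2n)^{|J|}$ pairs $(J_0,J_1)$ proves (b).

*Step 2: Unpruned nodes.* Say that a node is at *stage $m$* if it is the first node on its path at which all of $[m]$ is settled. All its branching indices then belong to $[m]$. Consider an unpruned node at stage $m\ge1$. Let $J_1$ be the maximal members of $[m]$ among those settled to one, and let $J_0$ be the minimal members among those settled to zero. Both sets are antichains, and $J_1$ determines the node among those at stage $m$.

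Put $W=|J_0|+|J_1|+1$. By (b), $|F|/k\le KW\log n/(\alpha m)$. Define $\sigma>0$ by

$$\sigma^2=\min\{1,\ KW\log n/(\alpha m)\}.$$

The node has a feasible point with value below $f_n^*$. We claim that this point satisfies

$$\|\mathbf c-\mathbf c^*\|_1=O(\sigma),\qquad E(\mathbf c,\boldsymbol\beta)\le\sigma^2.\tag{12}$$

This is immediate if $\sigma=1$. Otherwise $|F|\le k\sigma^2$, and (7) gives $f_n(\mathbf c)-f_n^*+E\le\sigma^2$. The second bound follows. Quadratic growth, Proposition 2.1 and $\Delta_n\le\sigma$ give the first.

Let $t$ be the $k$th smallest value of $\mathbf c^\top\mathbf x_i$, and write $z(\mathbf x)=\mathbf c^\top\mathbf x-t$. Since $\sum_i\beta_i=k$, the second bound in (12) reads

$$\sum_{i\in[n]}\Big(\beta_i[z(\mathbf x_i)]_++(1-\beta_i)[-z(\mathbf x_i)]_+\Big)\le k\sigma^2.\tag{13}$$

*Step 3: Antichains in boxes.* Divide a box $Q$ into $q^d$ cells, with $q=\lceil(m\,\mathrm{vol}(Q))^{1/d}\rceil$. By (a), each cell contains $O(\log n)$ of the first $m$ outcomes. An antichain meets at most one cell per diagonal. It therefore has $\tilde O(1+(m\,\mathrm{vol}(Q))^{1-1/d})$ of these outcomes in $Q$. By Hölder's inequality, an antichain in $[m]$ that is covered by $M$ boxes of total volume $V$ has size

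$$\tilde O\big(M+M^{1/d}(mV)^{1-1/d}\big).\tag{14}$$

*Step 4: A partition for each scale.* Fix $\delta\in[\sigma,1]$. Let $\ell_j$ be the largest power of $1/2$ with $\ell_j\le1/4$ and $c_j\ell_j\le\delta/(4d)$. In coordinate $j$, divide $[\ell_j,1-\ell_j]$ into intervals of length $\ell_j$. Continue toward both ends with intervals of lengths $\ell_j/2,\ell_j/4,\dots$ until $[n^{-2},1-n^{-2}]$ is covered. This gives $O(c_j/\delta+\log n)$ intervals. On each product box, $z$ varies by at most $\delta/4$.

Only $\tilde O(\delta^{1-s})$ boxes meet the slab $|z|\le2\delta$. To see this, choose $j_0$ with $c_{j_0}\ge1/d$. Once the other intervals are chosen, $x_{j_0}$ is confined to a range of length $O(\delta)$, which meets $O(\log n)$ intervals. By (12), each coordinate outside the support of $\mathbf c^*$ has only $O(\log n)$ intervals. This proves the count if $j_0$ is in the support. If it is not, then (12) gives $\sigma=\Omega(1)$, and there are $\tilde O(1)$ boxes in all.

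For a box $Q$, let $Q^-$ and $Q^+$ be its translates by minus and plus its vector of side lengths. Both lie in the unit cube. Only $O(\log n)$ side lengths occur in each coordinate, so every point belongs to $\tilde O(1)$ of these translates.

*Step 5: Bounding $W$.* We cover $J_1$ by $O(\log n)$ families of boxes, each with

$$M=\tilde O(\sigma^{1-s}),\qquad V=\tilde O(\sigma+M/n).\tag{15}$$

For the members with $|z|\le\sigma$, use the boxes of scale $\sigma$ that meet this slab. They lie in $|z|\le2\sigma$, so their total volume is $O(\sigma)$. If $\sigma=1$, there are no other members. Otherwise, consider each $\delta=\sigma,2\sigma,4\sigma,\dots$ below one, with the partition of scale $\delta$.

- Suppose $Q$ contains a member of $J_1$ with $\delta<z\le2\delta$. Every scenario in $Q^-$ is settled to one and has $z\ge\delta/2$. By (13), the union of these translates contains at most $2k\sigma^2/\delta\le2k\sigma$ scenarios.
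- Suppose $Q$ contains a member of $J_1$ with $-2\delta\le z<-\delta$. By maximality, no scenario in $Q^+$ is settled to one. All of them have $z\le-\delta/2$. By (13), the union of these translates contains at most $2k\sigma^2/\delta+|F|\le3k\sigma$ scenarios.

In both cases, property (a) with $m=n$ and the bound on overlaps give the volume bound in (15). Step 4 gives the bound on $M$. The argument for $J_0$ is symmetric. By (14) and (15),

$$W=\tilde O\big(\sigma^{1-s}+m^{1-1/d}\sigma^{1-s/d}\big).$$

Now $\sigma^2$ equals $W/m$ up to a logarithmic factor. If the first term is the larger one, we obtain $W=\tilde O(m^{1-2/(s+1)})$. If the second is larger, we obtain $W=\tilde O(m^{1-2/(d+s)})$. In both cases $W\le W^*$, for a bound $W^*=\tilde O(n^{1-2/(d+s)})$ that does not depend on the node.

Each stage therefore has at most $(n+1)^{W^*}$ unpruned nodes. Every internal node other than the root is an unpruned node at some stage $m\in[n]$. By (7), a node with no unsettled scenario is pruned. The tree is thus a $0$-certificate with at most $2+n(n+1)^{W^*}$ leaves. $\square$

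## References

Brightwell, G. (1992). Random $k$-dimensional orders: Width and number of linear extensions. *Order*, 9:333–342.

Chvátal, V. (1980). Hard knapsack problems. *Operations Research*, 28(6):1402–1411.

Clauser, J. F., Horne, M. A., Shimony, A., and Holt, R. A. (1969). Proposed experiment to test local hidden-variable theories. *Physical Review Letters*, 23(15):880–884.

Dadush, D. and Tiwari, S. (2020). On the complexity of branching proofs. In *Proceedings of the 35th Computational Complexity Conference*.

Dey, S. S., Dubey, Y., and Molinaro, M. (2023a). Branch-and-bound solves random binary IPs in poly($n$)-time. *Mathematical Programming*, 200:569–587.

Dey, S. S., Dubey, Y., and Molinaro, M. (2023b). Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559.

Dey, S. S. and Shah, P. (2022). Lower bound on size of branch-and-bound trees for solving lot-sizing problem. *Operations Research Letters*, 50(5):430–433.

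Dudley, R. M. (1999). *Uniform Central Limit Theorems*. Cambridge University Press.

Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Machine Learning*, 21(3):269–304.

Jeroslow, R. G. (1974). Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6(1):105–109.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11(1):286–295.

Küçükyavuz, S. and Noyan, N. (2016). Cut generation for optimization problems with multivariate risk constraints. *Mathematical Programming*, 159(1):165–199.

Liu, X., Küçükyavuz, S., and Noyan, N. (2017). Robust multicriteria risk-averse stochastic programming models. *Annals of Operations Research*, 259:259–294.

Noyan, N. and Rudolf, G. (2013). Optimization with multivariate conditional value-at-risk constraints. *Operations Research*, 61(4):990–1013.

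Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *The Journal of Risk*, 2(3):21–41.

Sherali, H. D. and Adams, W. P. (1994). A hierarchy of relaxations and convex hull characterizations for mixed-integer zero-one programming problems. *Discrete Applied Mathematics*, 52(1):83–106.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
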